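\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}^{n}}
\newcommand{\Med}{\mathrm{Med}}
\newcommand{\MAD}{\mathrm{MAD}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Cr}{\mathrm{Cr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\head}[1]{\bigskip\noindent\textbf{#1}}

\begin{document}

\title{\bf Exactly computing halfspace and projection depth of random samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{12cm}
\small \textbf{Abstract}.
Known exact algorithms for the halfspace depth or the projection depth of a point among $n$ observations in $\R^p$ take time of order $n^{p-1}$ or more. We ask how much of this cost remains when $p$ is fixed and the observations are i.i.d. For halfspace depth, we give a deterministic algorithm that is exact on every data set and has expected running time $O(n^{p/2+\varepsilon})$, uniformly over \emph{all} distributions. For projection depth with (Med, MAD), we compute the depth and a deepest point exactly in expected time of the same order, provided that the density is bounded, has at most Cauchy tails, and is locally bounded below inside a convex support. Under the randomized strong exponential time hypothesis, a bound that is uniform over distributions needs exponent at least $(p-1)/2$ for halfspace depth ($p\ge4$). For projection depth ($p\ge3$) it needs exponent at least $p-1$, even over contaminations of a finely rounded normal law.
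\end{minipage}
\end{center}

\section{Introduction}

A depth function ranks the points of $\R^p$ from the center of a data cloud outwards, and its maximizers serve as multivariate medians. Two of the most widely used are halfspace depth (Tukey, 1975) and projection depth (Zuo, 2003). Both are defined by optimizing a univariate rank statistic over all direction vectors. This makes them robust and affine invariant, and also expensive.

For halfspace depth, the best exact algorithms need about $n^{p-1}$ operations (Rousseeuw and Struyf, 1998; Dyckerhoff and Mozharovskyi, 2016), except at points of small depth (Bremner et al., 2008). For projection depth, Zuo and Lai (2011) gave an exact bivariate algorithm. Liu, Zuo and Wang (2011) proved that in any dimension finitely many direction vectors, depending only on the data, determine the whole depth function. They used these to compute bivariate contours and medians, and observed that most of the resulting constraints are redundant. Liu and Zuo (2014) carried the method to higher dimensions. We know of no running time bound below $n^{p-1}$ for these algorithms, and conditional lower bounds for related problems leave little hope in the worst case (Erickson et al., 2006; Munteanu et al., 2026). Most recent work therefore gives up exactness (Dyckerhoff et al., 2021; Matheny and Phillips, 2021; Briend et al., 2023; Leone et al., 2025).

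In statistics, however, the data are usually a random sample. In this paper we keep exactness and ask whether sampling alone makes most directions avoidable. Let $p\ge2$ and $\varepsilon>0$ be fixed, and let the observations be i.i.d.\ with an unknown law $P$. The answer differs for the two depths.

\begin{itemize}
\item Halfspace depth can be computed exactly in expected time $O(n^{p/2+\varepsilon})$, with a constant that does not depend on $P$ (Theorem 1). The law may be discrete, singular, heavy tailed or arbitrarily contaminated.
\item Projection depth and a deepest point can be computed exactly in expected time $O(n^{p/2+\varepsilon})$ if $P$ has a density obeying the upper and lower bounds of condition (R) below (Theorem 2). The density need not be continuous or symmetric. Here the constant depends on $P$.
\item Under the randomized strong exponential time hypothesis, the exponent of Theorem 1 is within $1/2$ of the best possible for $p\ge4$. Under the same hypothesis, projection depth has no such distribution-free bound for $p\ge3$: contaminating a rounded normal law can force exponent $p-1$ (Theorem 3).
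\end{itemize}

The algorithms are deterministic, and the model affects only their running time, never their answer. The bounds are asymptotic and have very large constants. We report no numerical experiments.

Several ingredients are borrowed. Branch and bound was used for robust regression by Mount et al.\ (2007). Beier and V\"ocking (2006) and Grill et al.\ (2018) exploited the fact that random objectives have few near-optimizers. The subdivisions and the level bound behind Theorem 1 come from Clarkson and Shor (1989) and Chazelle (1993). The last step of our projection depth algorithm is the linear fractional argument of Liu, Zuo and Wang (2011), applied to a few observations. Chinese remaindering appears in geometric lower bounds in Williams (2018). What is new is a bound on near-ties between local optima of a sample, which for halfspace depth holds under every law, and its use in pruning that is always valid.

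Section 2 fixes the definitions, and Section 3 states the bounds on near-ties. Section 4 gives the algorithms, and Section 5 gives the hard examples. All proofs are in the Appendix.

\section{Definition}

Let $\X=\{X_1,\dots,X_n\}\subset\R^p$ and $d=p-1$. Write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm, and $\la y\ra=\max(1,\|y\|)$. We take direction vectors in $\mathcal S=\{u:\|u\|=1\}$, whose $2p$ faces are copies of $[-1,1]^d$.

For a given $x\in\R^p$, put $H_u=\{y:u^\tau(y-x)\ge0\}$ and $h(u)=\#\{i:X_i\in H_u\}$. The halfspace depth of $x$ is
$$
HD(x,\X)=\frac1n\min_{u\in\mathcal S}h(u).
$$
Since each $H_u$ is closed, the sets $\{u:h(u)\le t\}$ are open.

The \emph{central values} of a univariate sample are its order statistics of ranks $\lfloor(n+1)/2\rfloor$ and $\lfloor(n+2)/2\rfloor$, and Med is their average. Let
$$
\mu(u)=\Med\{u^\tau X_i\},\qquad \sigma(u)=\MAD\{u^\tau X_i\}=\Med\{|u^\tau X_i-\mu(u)|\}.
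$$
We call $u^\tau X_i$ the \emph{projections} and $|u^\tau X_i-\mu(u)|$ the \emph{deviations}. When discussing projection depth we assume $\sigma(u)>0$ for all $u$. This holds for $n\ge2p$ points in general position. Define
$$
Q(u,x)=\frac{u^\tau x-\mu(u)}{\sigma(u)},\qquad O_n(x)=\max_{u\in\mathcal S}Q(u,x),\qquad PD(x,\X)=\frac1{1+O_n(x)}.
$$
As $Q$ is odd in $u$, we have $|Q(u,x)|\le O_n(x)$. A \emph{deepest point} is a minimizer of the convex function $O_n$, and the \emph{contours} are its level sets.

The following condition on the law $P$ is used for projection depth only.

\medskip\noindent
\textbf{(R)} $P$ has a density $f$ with $f(y)\le C\la y\ra^{-p-1}$. Its support is convex, and $f$ is bounded away from zero on each compact subset of the interior of the support.
\medskip

It covers nonsingular normal and Cauchy laws, finite mixtures of these, and uniform laws on convex bodies.

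Running time counts arithmetic operations and comparisons. We fix an integer $K\ge2$, the number of refinement levels, and put
$$
b=\lceil n^{1/K}\rceil,\qquad L=(\log n)^2,\qquad \delta_j=2b^{-j}.
$$
Throughout the analysis $n$ is large, so that $b^{K-1}\le b^K/2\le n\le b^K$. The \emph{cubes of level $j$} divide each face of $\mathcal S$ into $b^{jd}$ closed cubes of side $\delta_j$. For $E\subset\R^p$, let $\nu_m(E)$ be the number of $X_1,\dots,X_m$ in $E$. The letters $c,C$ denote positive constants independent of $n$ and $x$. They depend on $P$ only where (R) is assumed.

\section{The main idea}

Our algorithms divide $\mathcal S$ into fragments and enclose the objective on each fragment between two bounds. They discard the fragments that cannot contain the optimum and divide the rest further. If $\nu$ observations are undecided on a fragment, the enclosure is about $\nu$ ranks wide. About $n^{d/2}$ fragments bring $\nu$ down to $\sqrt n$, and up to that point we can afford to keep them all.

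To continue, we need few fragments to come within $\nu\ll\sqrt n$ of the optimum. This may fail for a fixed data set. In a sample, however, the local optima of two dissimilar fragments differ through a binomial count, and so are unlikely to be close. The next lemma applies this to $k+1$ fragments at once. The map $\phi_l$ records what fragment $l$ needs to know about an observation.

\head{Lemma 1.} Let $X_1,\dots,X_n$ be i.i.d.\ with law $P$, let $\phi_0,\dots,\phi_k$ be measurable maps on $\R^p$, and let $J\ge1$, $\beta>0$. For $1\le l\le k$ let $E_l=E_l'\cup E_l''$ be a disjoint union and let $\mathcal E_l$ be an event. Suppose that
\begin{itemize}
\item[(a)] $P(E_l'),P(E_l'')\ge\beta$, and $\phi_0,\dots,\phi_{l-1}$ are constant on $E_l$;
\item[(b)] $\mathcal E_l$ depends only on the values of $\phi_0,\dots,\phi_l$ at the observations;
\item[(c)] once the indices of the observations in $E_l$ and the values of all other observations are fixed, $\mathcal E_l$ is compatible with at most $J$ values of $\nu_n(E_l')$.
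\end{itemize}
Then, with an absolute constant $C$,
$$
\Pr(\mathcal E_1\cap\dots\cap\mathcal E_k)\le\big(CJ/\sqrt{n\beta}\big)^k+ke^{-n\beta/4}.
$$

Consider halfspace depth first. For an open $d$-simplex $\Delta$ in a face of $\mathcal S$, let $\In(\Delta)$ be the set of $y$ with $u^\tau(y-x)\ge0$ for all $u\in\Delta$. Let $\Cr(\Delta)$ be the set of $y$ for which $u^\tau(y-x)$ takes both positive and negative values on $\Delta$. A point in neither set lies in no $H_u$ with $u\in\Delta$. The \emph{$P$-diameter} of a set of directions is the supremum of $P(H_u\triangle H_v)$ over its members $u,v$.

\head{Proposition 1.} Let $P$ be any law and let $k\ge1$, $b\ge2$ be integers. Let $\Delta$ be a fixed open simplex with $P(\Cr(\Delta))\le b\rho$, and let $1\le\eta\le b^{-p-2}\sqrt{n\rho}$. With probability at least $1-Cb^{p-2k}$, the set
$$
\{u\in\Delta:\ h(u)\le\min\nolimits_\Delta h+\eta\}
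$$
is covered, up to a set of measure zero, by at most $2^{2^k}$ open subsets of $\Delta$ of $P$-diameter at most $\rho$. The constant $C$ depends only on $p$ and $k$.

\head{Remark 1.} A set of small $P$-diameter may still meet many fragments, for example when the data are in convex position. But it lies in the first few levels of an arrangement of hyperplanes. It therefore meets only about $b^{d/2}$ of the roughly $b^d$ children of $\Delta$. This saving is available until about $\nu^2$ observations are undecided, which leaves about $(n/\nu^2)^{d/2}\nu^d=n^{d/2}$ fragments at every accuracy $\nu\le\sqrt n$.

\bigskip
For projection depth, condition (R) gives a stronger conclusion that is uniform in $x$. Put $\eta_j=b^{-p-2}\sqrt{\delta_j/n}$.

\head{Proposition 2.} Assume (R) and fix $D>0$. There is a constant $C$ such that the following holds with probability $1-O(n^{-D})$. For all $x\in\R^p$ and all $1\le j\le K$ with $n\eta_j\ge L$, at most $C$ cubes of level $j$ contain a direction $u$ with
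$$
Q(u,x)\ge O_n(x)-\eta_j\la x\ra .
$$

\section{Exact computation of $HD(x,\X)$, $PD(x,\X)$ and a deepest point}

\subsection{Halfspace depth}

With a simplex $\Delta$ we store the list of observations in $\Cr(\Delta)$ and the numbers
$$
h^-(\Delta)=\nu_n(\In(\Delta)),\qquad h^+(\Delta)=h^-(\Delta)+\nu_n(\Cr(\Delta)).
$$
These enclose $h$ on $\Delta$. Level $0$ is a fixed triangulation of the faces of $\mathcal S$. For $j=1,\dots,K$ we do the following.
\begin{itemize}
\item[(1)] Cut each retained simplex of level $j-1$ by the hyperplanes $\{u:u^\tau(X_i-x)=0\}$ of those $X_i$ in its list with $i\le b^j$. Take the bottom-vertex triangulation of each resulting polytope (Matou\v sek, 2002, Section 6.5). Its open $d$-simplices are the children. Compute their lists and bounds by scanning the list of the parent.
\item[(2)] Retain a child $\Delta$ if $h^-(\Delta)$ is at most the smallest $h^+$ among all children of level $j$.
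\end{itemize}
The output is the smallest $h^-$ at level $K$, divided by $n$.

\head{Theorem 1.} Fix $p\ge2$ and $\varepsilon>0$. For a suitable $K=K(p,\varepsilon)$, this algorithm returns $HD(x,\X)$ for every data set and every $x$. If the observations are i.i.d.\ with any law $P$ and $x$ is fixed, its expected running time is at most $Cn^{p/2+\varepsilon}$, where $C$ depends only on $p$ and $\varepsilon$.

\head{Remark 2.} The algorithm also finds a minimizing direction. Apply it with $x=0$ to the points $-Y_iZ_i$, where $(Z_i,Y_i)\in\R^p\times\{\pm1\}$ are i.i.d. It then finds a linear classifier with the fewest sample errors, ties being counted as errors, within the same time bound.

\subsection{Projection depth}

Let $B\subset\R^p$ be a box, possibly a single point. We describe a search that returns a finite set $U$ of directions, together with their values of $\mu$ and $\sigma$, such that
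\begin{equation}\label{U}
O_n(x)=\max_{u\in U}Q(u,x)\qquad\text{for all }x\in B .
\end{equation}

For a cube $\mathcal C$, let $I_i=\{u^\tau X_i:u\in\mathcal C\}$. Let $\Lambda$ be the interval from the lower central value of the left endpoints of the $I_i$ to the upper central value of their right endpoints. Put $I_i'=\{|y-t|:y\in I_i,\ t\in\Lambda\}$, and form $\Sigma$ from the $I_i'$ in the same way. For $u\in\mathcal C$, the central values of the projections lie in $\Lambda$ and those of the deviations lie in $\Sigma$.

We list the indices with $I_i\cap\Lambda\ne\emptyset$, and only count the other intervals on each side of $\Lambda$. We do the same for $I_i'$ and $\Sigma$. All these intervals shrink when $\mathcal C$ is replaced by a subcube. Hence the data of a subcube can be computed by selection, in time linear in the length of the two lists of $\mathcal C$.

Let $Q^-(\mathcal C)$ and $Q^+(\mathcal C)$ be the minimum and maximum of $(u^\tau x-t)/s$ over $\mathcal C\times B\times\Lambda\times\Sigma$. They are attained at corners. If $0\in\Sigma$, set them to $-\infty$ and $+\infty$. Starting from the faces, for $j=1,\dots,K$ we do the following.
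\begin{itemize}
\item[(1)] Divide each retained cube of level $j-1$ into its $b^d$ children.
\item[(2)] Retain a child $\mathcal C$ if $Q^+(\mathcal C)$ is at least the largest $Q^-$ among all children of level $j$.
\end{itemize}
Finally, cut each retained cube of level $K$ by all hyperplanes
\begin{equation}\label{cut}
u^\tau(X_{i_1}+X_{i_2}-X_{i_3}-X_{i_4})=0
\end{equation}
whose indices, not necessarily distinct, come from its lists. The set $U$ consists of the vertices of the resulting polytopes.

Taking $B=\{x\}$ gives $PD(x,\X)$. For a general box, (\ref{U}) turns the minimization of $O_n$ over $B$ into a linear program in $p+1$ variables. A nested binary search, given in the Appendix, finds a deepest point after solving $O(\log^p n)$ such programs on small boxes. If step (2) is omitted, (\ref{U}) holds on all of $\R^p$.

\head{Theorem 2.} Fix $p\ge2$ and $\varepsilon>0$, and choose $K=K(p,\varepsilon)$ suitably. For every data set with $\sigma>0$ on $\mathcal S$, these procedures compute exactly
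\begin{itemize}
\item[(a)] $PD(x,\X)$ at any given $x$;
\item[(b)] a deepest point and its depth;
\item[(c)] a finite set $U$ satisfying (\ref{U}) for all $x\in\R^p$.
\end{itemize}
If the observations are i.i.d.\ and $P$ satisfies (R), the expected running time is $O(n^{p/2+\varepsilon})$ for (a) and (b), and $O(n^{p-1+\varepsilon})$ for (c). The constants depend only on $p$, $\varepsilon$ and $P$.

\head{Remark 3.} For $p=2$, part (c) followed by an intersection of halfplanes gives any prescribed contour. Thus, under (R), a bivariate contour and a deepest point both take expected time $O(n^{1+\varepsilon})$.

\section{Hard examples}

We use the randomized strong exponential time hypothesis (SETH; see Impagliazzo and Paturi, 2001). It states that for each $\gamma>0$ there is a $w$ such that no bounded-error randomized algorithm decides the satisfiability of $w$-CNF formulas in $N$ variables in time $O(2^{(1-\gamma)N})$. In this section algorithms run on a word RAM and coordinates have $O(\log n)$ bits. The algorithms of Section 4 evaluate only expressions of bounded degree, so they can also be run in this model. Let $\Phi_n$ be the standard normal law on $\R^p$, rounded to the nearest point of $n^{-10}\Z^p$.

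\head{Theorem 3.} Assume randomized SETH and let $\gamma>0$.
\begin{itemize}
\item[(a)] Let $p\ge4$. No algorithm with running time $O(n^{(p-1)/2-\gamma})$ returns $HD(0,\X)$ with probability at least $2/3$ for every $n$ and every law on $\{y\in\Z^p:\|y\|\le n\}$.
\item[(b)] Let $p\ge3$ and let $0<\omega<1/2$ be rational. No algorithm with running time $O(n^{p-1-\gamma})$ returns $PD(e_p,\X)$ with probability at least $2/3$ for every $n$ and every law $(1-\omega)\Phi_n+\omega H$, where $H$ is a law on $\{y\in\Z^p:\|y\|\le n^9\}$.
\end{itemize}

By Markov's inequality, the theorem also excludes exact algorithms with these expected times. The hard laws depend on $n$, so it concerns bounds that are uniform over laws, as in Theorem 1. Both parts rest on one encoding.

\head{Lemma 2.} Fix $d$ and $w$. From a $w$-CNF formula in $N$ variables one can construct, in time $2^{N/d+o(N)}$, the following:
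\begin{itemize}
\item an integer $T=2^{N/d+o(N)}$ and a number $\delta\le1/4$, with $1/\delta$ an integer of size $N^{O(1)}$;
\item nonzero vectors $a_1,\dots,a_F\in\Z^d$, with $F$ and all $\|a_g\|$ of size $N^{O(1)}$;
\item nonempty sets $V_1,\dots,V_F\subset\{0,\dots,T\}$ of total size $m\le T$.
\end{itemize}
If the formula is satisfiable, some $\theta\in\{0,\dots,T\}^d$ has $a_g^\tau\theta\in V_g$ for all $g$. If it is not, no $\theta\in\R^d$ has $a_g^\tau\theta$ within $\delta$ of $V_g$ for all $g$.

\head{Example 1.} Take $n=T^2N^3$. Let $P$ give equal mass to the $2m$ points
$$
\delta^{-1}(a_g,\,-v-\delta),\qquad \delta^{-1}(-a_g,\,v-\delta),\qquad 1\le g\le F,\ v\in V_g .
$$

\head{Example 2.} Take $n=2TF^2N^2+1$ and $\kappa=\omega/(5p)$. The measure $\omega H$ puts mass $\kappa/m$ on each \emph{coding point} $n(n^7a_g,-v)$ with $v\in V_g$. It puts mass $2\kappa$ on each \emph{guard point} $n^5e_l$, $1\le l\le d$, and its remaining mass at the origin.

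\head{Remark 4.} The examples show why the two depths differ. Each encodes the formula by thin slabs of directions. In Example 1 the two walls of a slab come from different atoms. Their sampling errors do not cancel, and they add up over about $T$ slabs, so that about $T^2$ observations are needed. In Example 2 a distant observation has a small deviation exactly on a thin slab. It supplies both walls by itself, and about $T$ observations suffice.

\section*{Appendix \quad {\sc Proofs of main results}}

Consider the Boolean combinations of a bounded number of open or closed halfspaces. They form a VC class. We use the relative deviation inequalities for such classes (Boucheron et al., 2005, Theorem 5.1) in the following form. For each fixed $D$, with probability $1-O(n^{-D})$ uniformly in $P$, all sets $E$ in the class and all $m\le n$ satisfy
\begin{equation}\label{VC}
\nu_m(E)\le2mP(E)+L,\quad mP(E)\le2\nu_m(E)+L,\quad \Big|\frac{\nu_n(E)}n-P(E)\Big|\le\sqrt{\frac Ln}.
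\end{equation}
Since $K$ is fixed, our algorithms take polynomial time on every input. To bound their expected time, it therefore suffices to bound the time outside an event of probability $O(n^{-D})$, with $D$ large.

\head{Proof of Lemma 1.} Let $\mathcal G_l$ be the $\sigma$-field generated by the values of $\phi_0,\dots,\phi_l$ at the observations. Let $\Xi_l$ be the level set of $(\phi_0,\dots,\phi_{l-1})$ that contains $E_l$. The event $\Omega_l=\{\nu_n(\Xi_l)\ge nP(\Xi_l)/2\}$ belongs to $\mathcal G_{l-1}$. By Chernoff's inequality it fails with probability at most $e^{-n\beta/4}$.

Given $\mathcal G_{l-1}$, the observations in $\Xi_l$ are independent with law $P(\cdot\mid\Xi_l)$. So on $\Omega_l$ we have $\nu_n(E_l)\ge nP(E_l)/4$, except with conditional probability at most $e^{-n\beta/8}$. Now condition also on the information in (c), and suppose this inequality holds. Then $\nu_n(E_l')$ is binomial with variance at least
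$$
\frac{nP(E_l')P(E_l'')}{4P(E_l)}\ge\frac{n\beta}8 ,
$$
so it takes any given value with probability at most $C/\sqrt{n\beta}$. Hence $\Pr(\mathcal E_l\cap\Omega_l\mid\mathcal G_{l-1})\le CJ/\sqrt{n\beta}$. Since $\mathcal E_l\cap\Omega_l\in\mathcal G_l$, these bounds multiply. \hfill$\Box$

\head{Proof of Proposition 1.} Put $\beta=2^{-k-2}\rho$. We may assume $P(\Cr(\Delta))>0$, since otherwise $\Delta$ has $P$-diameter zero. For a VC class and a probability measure, some $O(t\log t)$ points meet every set of measure at least $1/t$ (Haussler and Welzl, 1987). Apply this to $P(\cdot\mid\Cr(\Delta))$ with $t=2^{k+2}b$. Cut $\Delta$ by the hyperplanes of these points and triangulate. We obtain at most $Cb^p$ open simplices $\Gamma$, called pieces, with $P(\Cr(\Gamma))\le\beta$. They cover $\Delta$ up to measure zero and do not depend on the sample.

Call a sequence of pieces $\Gamma_0,\Gamma_1,\dots$ \emph{free} if the following holds for each $l\ge1$. Some atom of the partition generated by $\In(\Gamma_0),\dots,\In(\Gamma_{l-1})$, after removal of $\Cr(\Gamma_0)\cup\dots\cup\Cr(\Gamma_l)$, leaves a set $E_l$ such that both
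$$
E_l'=E_l\cap\In(\Gamma_l)\quad\text{and}\quad E_l''=E_l\setminus\In(\Gamma_l)
$$
have probability at least $\beta$.

Fix a free sequence $\Gamma_0,\dots,\Gamma_k$ and put $M_l=\min_{\Gamma_l}h$. Let $\phi_l(y)$ be $y$ itself if $y\in\Cr(\Gamma_l)$, and otherwise a label saying whether $y\in\In(\Gamma_l)$. The values of $\phi_l$ determine $M_l$. With the observations outside $E_l$ fixed, $M_0$ is constant and $M_l$ is a constant plus $\nu_n(E_l')$. So Lemma 1 applies to $\mathcal E_l=\{|M_l-M_0|\le\eta\}$ with $J=2\eta+1$. As $n\rho\ge b^{2p+4}$, it gives probability at most $Cb^{-(p+2)k}$.

Call a piece \emph{low} if its minimum is at most $\min_\Delta h+\eta$. There are at most $Cb^{p(k+1)}$ sequences. Hence, with probability at least $1-Cb^{p-2k}$, no free sequence consists of $k+1$ low pieces.

On this event take a maximal free sequence of low pieces. It has at most $k$ members, so its partition has at most $2^k$ atoms. Let $\Gamma$ be any low piece, and remove the sets $\Cr$ of the sequence and of $\Gamma$. By maximality, in each atom either the part inside $\In(\Gamma)$ or the part outside it has probability less than $\beta$. So there is a union $A$ of atoms with
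$$
P(H_u\triangle A)\le(2^k+k+1)\beta\le\rho/2\qquad\text{for all }u\in\Gamma .
$$
Group the low pieces according to $A$, which has at most $2^{2^k}$ values. \hfill$\Box$

\head{Lemma 3.} Cut a $d$-simplex by at most $r$ hyperplanes, where $r\ge1$, and take the bottom-vertex triangulation of each cell. There are $O(r^d)$ simplices. Let $u_0$ be a point inside a cell and let $q\ge1$. Then $O(r^{\lfloor d/2\rfloor}q^{\lceil d/2\rceil})$ of the simplices lie in cells separated from $u_0$ by at most $q$ hyperplanes.

\head{Proof.} The number of simplices in a cell is at most its number of complete flags of faces. Add the facet hyperplanes of the simplex to the arrangement, and translate all hyperplanes by small generic amounts. Each cell persists with the same sign vector and becomes a simple polytope. Every constraint active at a new vertex was active at the nearby old vertex. So the new normal fan refines the old one.

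Refinement does not decrease the number of complete flags. Indeed, inside the cones of an old flag one can choose, in increasing dimension, a new flag with the same dimensions, and this new flag determines the old one. A simple polytope has $d!$ flags at each vertex, and a vertex belongs to at most $2^d$ cells. It therefore suffices to count vertices. There are $O(r^d)$ in all. By the level bound of Clarkson and Shor (1989), $O(r^{\lfloor d/2\rfloor}q^{\lceil d/2\rceil})$ of them are strictly separated from $u_0$ by at most $q$ hyperplanes. \hfill$\Box$

\head{Proof of Theorem 1.} \emph{Correctness.} Let $h^*=\min h$. The set of minimizers is open, and children cover their parent up to measure zero. By induction, at each level some child meets this set. It has $h^-\le h^*\le\min h^+$, so it is retained. At level $K$ all lists are empty, and $h^-=h$ on each simplex.

\emph{Sizes.} Assume (\ref{VC}). For $1\le j<K$, none of the first $b^j$ observations lies in $\Cr(\Delta)$ when $\Delta$ has level $j$. Hence
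$$
P(\Cr(\Delta))\le Lb^{-j},\qquad \nu_n(\Cr(\Delta))\le3Lb^{K-j}.
$$
Both bounds are trivial for $j=0$. By (\ref{VC}) again, $\Delta$ is cut by at most $3bL$ hyperplanes, so it has at most $C(bL)^d$ children. At level $i$ the smallest $h^+$ is at most $h^*+3Lb^{K-i}$. Thus
\begin{equation}\label{low}
h\le h^*+6Lb^{K-i}\quad\text{on each retained simplex of level }i\ge1 .
\end{equation}

\emph{Dependence on the sample.} Each vertex of a child is the intersection of $d$ hyperplanes, taken from those of the observations and the facets of the parent. So every simplex that can occur has one of $n^{O(1)}$ descriptions by indices, and each description uses at most $Kd(d+1)$ observations.

Put $j_i=2i-K-2p-6$. Fix $i\le K$, $1\le j\le j_i$ and a description, and condition on the observations that it uses. Suppose it gives a simplex $\Delta$ with $P(\Cr(\Delta))\le Lb^{1-j}$. Apply Proposition 1 to the remaining $n'\ge b^K/4$ observations, with
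$$
\rho=Lb^{-j},\qquad \eta=b^{K-i+1}.
$$
The condition $\eta\le b^{-p-2}\sqrt{n'\rho}$ follows from $j\le j_i$. For a large constant $k$, a union bound shows that all these applications succeed with probability $1-O(n^{-D})$. The omitted observations change $h$ by $O(1)$. So the set in Proposition 1 contains every point of $\Delta$ that satisfies the inequality in (\ref{low}).

\emph{Counting.} Let $\Delta$ be retained at level $j-1$, with $j\le j_i$. Take one of its covering sets, and a point $u_0$ of that set on none of the cutting hyperplanes. Suppose a child meets the set at $u$. A cutting hyperplane that separates the child from $u_0$ comes from an observation of index at most $b^j$ in $H_u\triangle H_{u_0}$. By (\ref{VC}) there are at most $2b^j\rho+L=3L$ of these. By Lemma 3, at most $Cb^{d/2}L^d$ children of $\Delta$ contain a retained simplex of level $i$.

Use this bound for the first $\max(j_i,0)$ levels and the bound $C(bL)^d$ afterwards. Up to a power of $L$, the number of retained simplices of level $i$ is at most
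$$
b^{di}\quad\text{if }i<K/2+p+3,\qquad b^{d(i-j_i/2)}=b^{d(K/2+p+3)}\quad\text{otherwise}.
$$
Processing one of them costs $b^{K-i+O(p)}$. In both cases the work at level $i$ is at most $b^{pK/2+O(p^2)}$, where the constant in the exponent is absolute. Since $b^K\le2n$, it remains to take $K$ to be a large multiple of $p^2/\varepsilon$. \hfill$\Box$

\bigskip
We turn to projection depth and assume (R). Let $\mu_0(u)$ and $\sigma_0(u)$ be the population Med and MAD. The distribution function of $u^\tau X$ is continuous, and strictly increasing on its support. So $\mu_0$ and $\sigma_0$ are well defined and continuous, and $\sigma_0>0$.

Each of the three \emph{heights} $\mu_0(u)$, $\mu_0(u)\pm\sigma_0(u)$ is interior to the support of $u^\tau X$. Otherwise the interval $\mu_0\pm\sigma_0$ would have probability greater than $1/2$. By compactness of $\mathcal S$ there are $r,R,c>0$ with the following property.

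\medskip\noindent
\textbf{(B)} For each $u$ and each of its heights $t$, the hyperplane $\{y:u^\tau y=t\}$ contains the center of a Euclidean ball of radius $r$ on which $f\ge c$ and $\la y\ra\le R$.

\head{Lemma 4.} Assume (R) and (\ref{VC}). Then, for all $u\in\mathcal S$, $t\in\R$ and $\lambda\ge0$,
\begin{equation}\label{wedge}
\#\{i:|u^\tau X_i-t|\le\lambda\la X_i\ra\}\le C(n\lambda+L).
\end{equation}
Moreover $\mu=\mu_0+o(1)$ and $\sigma=\sigma_0+o(1)$ uniformly on $\mathcal S$. For each cube of level $j\ge1$, the intervals $\Lambda$ and $\Sigma$ have length at most $C(\delta_j+L/n)$, and the lists have at most $C(n\delta_j+L)$ entries.

\head{Proof.} The part of the set $\{y:|u^\tau y-t|\le\lambda\la y\ra\}$ with $2^{l-1}<\la y\ra\le2^l$ has volume at most $C\lambda2^{lp}$. There $f\le C2^{-l(p+1)}$. Summing over $l\ge0$ bounds the probability of the set by $C\lambda$, and (\ref{VC}) gives (\ref{wedge}).

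By (B), an interval of length $\lambda$ within $r/2$ of a height has probability at least $c\lambda$ under the law of $u^\tau X$. With (\ref{VC}) this has two consequences. First, the central values of the projections and of the deviations are uniformly $\mu_0+o(1)$ and $\sigma_0+o(1)$. Second, every such interval contains at least $cn\lambda-L$ projections.

Let $v$ be the center of the cube and put $\zeta=\delta_j+L/n$. The interval $I_i$ lies within $p\delta_j\la X_i\ra$ of $v^\tau X_i$. By (\ref{wedge}), any interval of length $O(\zeta)$ meets $O(n\zeta)$ of the $I_i$. In particular, for each $t$, the number of left endpoints below $t$ differs by $O(n\zeta)$ from the number of $v^\tau X_i$ below $t$. The same holds for right endpoints. The second consequence above now puts $\Lambda$ within $O(\zeta)$ of $\mu(v)$, and so the first list has $O(n\zeta)$ entries.

If $I_i'$ comes within $O(\zeta)$ of a number $t$, then $I_i$ comes within $O(\zeta)$ of $\mu(v)+t$ or $\mu(v)-t$. This happens for $O(n\zeta)$ indices. The same argument, applied at the height $\mu_0+\sigma_0$, bounds $\Sigma$ and the second list. \hfill$\Box$

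\head{Proof of Proposition 2.} Under (\ref{VC}), $Q(u,x)/\la x\ra$ is a linear function of $(x,1)/\la x\ra$ with bounded coefficients. Choose $O(n^{p+1})$ points $x$ for which these vectors are $1/n$-dense among all such vectors. Since $n\eta_j\ge L$, it suffices to treat these $x$ with tolerance $2\eta_j$.

Fix one such $x$ and one $j$, and write $\delta=\delta_j$, $\eta=2\eta_j$. Note that $n\delta\ge L^2b^{2p+4}$. Call a cube of level $j$ \emph{high} if the maximum of $Q(\cdot,x)$ on it is at least $O_n(x)-\eta\la x\ra$. We show that each cube of level $j-1$ has a bounded number of high children. As $\eta_j$ decreases with $j$ and $j\le K$, the proposition follows.

\emph{Step 1: marked cubes.} A marked cube is a cube of level $j$, with center $v$, together with two multiples $a,s$ of $\delta$ that lie within $r/10$ of $\mu_0(v)$ and $\sigma_0(v)$. We may assume $r\le\min\sigma_0$. A marked cube \emph{fits} the sample if, for every $u$ in the cube,
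\begin{itemize}
\item[(i)] the central values of the projections are within $C_1\delta$ of $a$, and those of the deviations are within $C_1\delta$ of $s$;
\item[(ii)] every interval of length $\lambda$ lying within $3C_1\delta$ of $a$, $a-s$ or $a+s$ contains at most $C_1(n\lambda+L)$ projections.
\end{itemize}
By Lemma 4 we can choose $C_1$ so that, under (\ref{VC}), every cube has fitting marks. The marks of children of the same parent then differ by at most $Cb\delta$.

Put $C_2=p+4C_1$ and $W_t=\{y:|v^\tau y-t|\le C_2\delta\la y\ra\}$. Let $\phi(y)$ be $y$ itself if $y\in W_a\cup W_{a-s}\cup W_{a+s}$. Otherwise let it be the label formed by the signs of $v^\tau y-t$ for these three values of $t$.

If $y\notin W_t$ and $u$ is in the cube, then $u^\tau y-t$ has the sign of $v^\tau y-t$ and modulus greater than $4C_1\delta$. Suppose the cube fits, and replace an observation by another with the same label. Its projection and its deviation stay on the same side of the windows in (i), and (ii) is unaffected. Hence the values of $\phi$ determine whether the cube fits. When it does, they also determine $\mu$, $\sigma$ and the maximum $M$ of $Q(\cdot,x)$ on the cube.

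\emph{Step 2: two types.} Under (\ref{VC}), the directions $\pm e_l$ show that $\la x\ra\le C(1+O_n(x))$. Also $\eta=o(1)$. According as $O_n(x)\le1/2$ or not, all high cubes therefore have
$$
\text{type I: } |M|\le1/2\text{ and }\la x\ra\le C_3,\qquad\text{or}\qquad\text{type II: } M\ge\la x\ra/C_3 .
$$
Fix a type. Fix marked cubes numbered $0,\dots,k$ in one parent, whose centers $v_l$ are at mutual distances at least $C_4\delta$. The constant $C_4$ will depend on $k$. Let $\mathcal E_l$ be the event that cubes $0$ and $l$ fit, that $M_l$ has the given type, and that $|M_l-M_0|\le\eta\la x\ra$. By Step 1, condition (b) of Lemma 1 holds.

\emph{Step 3: condition (a).} Put $t_l=a_l$ for type I and $t_l=a_l+s_l$ for type II. By (B), the hyperplane $\{v_l^\tau y=t_l\}$ contains a $d$-dimensional disc of radius $r/2$, on whose $r/4$-neighborhood $f\ge c$ and $\la y\ra\le R$.

Let $l'<l$. Since $v_l$ and $v_{l'}$ lie in one face, the component of $v_{l'}$ orthogonal to $v_l$ has length at least $cC_4\delta$. Remove from the disc the strips
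$$
|v_{l'}^\tau y-t|\le(1+2\sqrt p)C_2R\delta,\qquad l'<l,\quad t\in\{a_{l'},\,a_{l'}\pm s_{l'}\}.
$$
For large $C_4$, at least half of the disc remains. Divide the remainder according to the signs of these functions $v_{l'}^\tau y-t$, and let $S$ be the largest of the at most $4^k$ parts. Define
$$
E_l'=\{y-\lambda v_l/|v_l|^2:\ y\in S,\ C_2R\delta<\lambda\le2C_2R\delta\},
$$
and define $E_l''$ with $+\lambda$ in place of $-\lambda$. Both sets have probability at least $\beta=c\delta$. The maps $\phi_0,\dots,\phi_{l-1}$ are constant on their union. The map $\phi_l$ gives a single label to each set, and the two labels differ only in the sign at $t_l$.

\emph{Step 4: condition (c).} Take two samples in $\mathcal E_l$ that agree outside $E_l$, the second having $q>0$ more observations in $E_l'$. By Step 1 we may regard the second as obtained by moving $q$ observations from $E_l''$ to $E_l'$. Mark its statistics with a prime. Let $u$ maximize $Q(\cdot,x)$ on cube $l$ for the first sample. At this $u$,
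\begin{equation}\label{gain}
Q'-Q=\frac{(\mu-\mu')+Q\,(\sigma-\sigma')}{\sigma'}.
\end{equation}

For type I, the projections in the window around $a_l$ are unchanged, and each central value moves $q$ places down among them. By (ii), $\mu-\mu'\ge(cq-L)/n$. The moved observations have deviations below the window around $s_l$ in both samples. So $\sigma$ changes only through the change of center, and $|\sigma-\sigma'|\le\mu-\mu'$.

For type II, $\mu'=\mu$, and each central value of the deviations moves $q$ places down. By (ii) at $a_l\pm s_l$, we get $\sigma-\sigma'\ge(cq-L)/n$.

In both cases (\ref{gain}) and the definition of the type give $M_l'-M_l\ge c\la x\ra(q-CL)/n$. But $M_0'=M_0$, so $M_l'-M_l\le2\eta\la x\ra$. Thus (c) holds with $J\le C(n\eta+L)\le Cn\eta$.

\emph{Step 5: union bound.} By Lemma 1, all the $\mathcal E_l$ hold with probability at most $Cb^{-(p+2)k}$. There are $n^{O(1)}$ choices of $x$, $j$, the type and marked cube $0$, with an exponent independent of $k$. Each further cube has $b^d$ choices, and its marks, which we require to lie within $Cb\delta$ of those of cube $0$, have $Cb^2$ choices. The total probability is at most $Cn^{O(1)}b^{-k}$, which is $O(n^{-D})$ for large $k$. Outside this event, and under (\ref{VC}), no parent has $k+1$ high children at mutual distances at least $C_4\delta$. So it has at most $k(2C_4+1)^d$ high children. \hfill$\Box$

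\head{Proof of Theorem 2.} \emph{Correctness of the search.} Let $x\in B$. A cube containing a maximizer of $Q(\cdot,x)$ has $Q^+\ge O_n(x)$, and every cube has $Q^-\le O_n(x)$. So such a cube is always retained.

At level $K$, only listed indices can supply central values. In the interior of a polytope cut out by (\ref{cut}), the order of the listed projections is fixed. Hence $\mu(u)=u^\tau(X_{i_3}+X_{i_4})/2$ for fixed indices. The signs of $u^\tau X_i-\mu(u)$ and the order of the deviations are then also fixed for listed indices. So $\mu$ and $\sigma$ are linear on the polytope. A ratio of affine functions with positive denominator attains its maximum at a vertex. This proves (\ref{U}), and with it the correctness of (a) and (c).

\emph{A deepest point.} Compute $O_n(0)$. All deepest points lie in the box
$$
B_0=\{x:\ |x_l-\mu(e_l)|\le O_n(0)\,\sigma(e_l),\ 1\le l\le p\}.
$$
Divide each side of $B_0$ into $n$ equal closed intervals. Suppose the first $l-1$ coordinates are confined to given intervals. Let $y_i$ be the minimum of $O_n$ when, in addition, $x_l$ lies in its $i$th interval. The partial minimum of $O_n$ is a convex function of $x_l$. So if $y_i\le y_{i+1}$, its least value is attained in one of the first $i$ intervals, and otherwise in a later one.

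Binary search, with each $y_i$ evaluated recursively, thus needs $O(\log^p n)$ minimizations over grid boxes. Each consists of one search and one linear program. The program is solved in time linear in the size of $U$ (Megiddo, 1984).

\emph{Running time.} Assume (\ref{VC}) and the conclusion of Proposition 2. Then $B_0$ is bounded by a constant, so every box $B$ that is searched has side $O(1/n)$. Fix $x\in B$. By Lemma 4, at level $i\ge1$,
$$
Q^+-Q^-\le C(\delta_i+L/n)\la x\ra\le\tfrac12b^{1-i}\la x\ra .
$$
Hence $Q(\cdot,x)\ge O_n(x)-b^{1-i}\la x\ra$ on each retained cube.

Put $j_i=2i-K-2p-6$ as before. If $j_i\ge1$, then $\eta_{j_i}\ge b^{1-i}\ge L/n$. By Proposition 2, the retained cubes of level $i$ lie in a bounded number of cubes of level $j_i$. For every $i$, their number is therefore at most
$$
Cb^{\,d\min(i,\;K-i+2p+6)} .
$$
Their lists have at most $b^{K-i+1}$ entries. Processing one cube, including the final step when $i=K$, costs $b^{K-i+O(p)}$. One search thus costs at most $b^{pK/2+O(p^2)}$. Without pruning, level $i$ costs $b^{di+K-i+O(p)}\le b^{dK+O(p)}$. Taking $K$ large gives all three bounds. \hfill$\Box$

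\head{Proof of Lemma 2.} We may assume that the clauses are distinct and nonempty, so there are $N^{O(1)}$ of them. Put $\beta=\lceil2\log_2N\rceil$ and divide the variables into $\lceil N/\beta\rceil$ blocks of at most $\beta$. For large $N$ we can give the blocks distinct primes $q_j\in[2^\beta,2^{\beta+1}]$. Distribute the blocks evenly among $d$ groups, and let $l(j)$ be the group of block $j$. The product $T_l$ of the primes in group $l$ is $2^{N/d+o(N)}$.

A vector $\theta\in\Z^d$ assigns to block $j$ the low bits of $\theta_{l(j)}\bmod q_j$. By the Chinese remainder theorem, every assignment arises from some $\theta$ with $0\le\theta_l<T_l$. For $l\le d$, put $a_l=e_l$ and $V_l=\{0,\dots,T_l-1\}$.

Each clause gives one more pair $(a,V)$. Let $\mathcal J$ be the set of at most $w$ blocks that it involves, and put $\Pi=\prod_{j\in\mathcal J}q_j=N^{O(1)}$. Define $a$ by
$$
a^\tau\theta=\sum_{j\in\mathcal J}(\Pi/q_j)\,\theta_{l(j)} .
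$$
Modulo $q_j$ all terms but the $j$th vanish, and $\Pi/q_j$ is invertible. So the integer $a^\tau\theta$ determines the assignment on $\mathcal J$. Let $V$ consist of the integers in $[0,w\Pi\max_lT_l]$ that decode to an assignment satisfying the clause.

Let $T$ be the largest of $m$ and the elements of the sets $V_g$, and let $1/\delta=4d\max_g\|a_g\|$. The size bounds and the claim for satisfiable formulas follow. Conversely, suppose $a_g^\tau\theta$ is within $\delta$ of $V_g$ for all $g$. Then $\theta$ is within $\delta$ of an integer vector $\theta'$. Each integer $a_g^\tau\theta'$ is within $1/2$ of $V_g$ and hence belongs to it. So $\theta'$ encodes a satisfying assignment. \hfill$\Box$

\head{Proof of Theorem 3.} (a) Consider the pair of points of Example 1 that belongs to $(g,v)$. If $u_p\le0$, their projections have a nonnegative sum, so at least one of them lies in $H_u$. If $u=(\theta,1)$, neither lies in $H_u$ when $|a_g^\tau\theta-v|<\delta$, and exactly one does otherwise. For each $g$ these slabs are disjoint. By Lemma 2, $\min_uP(H_u)$ equals $(m-F)/(2m)$ if the formula is satisfiable, and is at least $(m-F+1)/(2m)$ if it is not.

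By (\ref{VC}), the sample depth is within $\sqrt{L/n}=o(1/T)$ of this minimum, with probability tending to one. So drawing a sample and running the algorithm decides the formula with probability at least $2/3-o(1)$. The time is $2^{2N/d+o(N)}+2^{(1-2\gamma/d)N+o(N)}$. As $d\ge3$ and $w$ is arbitrary, this contradicts SETH.

(b) Draw a sample from Example 2, and record which component produced each observation. This can be done up to total variation $o(1)$ in time $n(\log n)^{O(1)}$. All statements about the sample below hold with probability tending to one.

An open halfspace bounded by a hyperplane through $0$ has probability at most
$$
(1-\omega)/2+(2d+1)\kappa\le1/2-\omega/10 .
$$
Every hyperplane has probability at most $\omega+o(1)$. By (\ref{VC}), $\mu(u)=0$ and $\sigma(u)>0$ for all $u\ne0$. Thus $\sigma(u)$ is the $(n+1)/2$-th smallest of the $|u^\tau X_i|$, and
$$
1/O_n(e_p)=\min_{\theta\in\R^d}\sigma(u_\theta),\qquad u_\theta=(n^{-7}\theta,1).
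$$
In the direction $u_\theta$, coding points project to $n(a_g^\tau\theta-v)$ and guard points to $n^{-2}\theta_l$.

Put $\lambda=\kappa n/m\ge2\kappa F^2N^2$. By Chernoff's inequality, each coding point occurs between $\lambda(1-\frac1{8F})$ and $\lambda(1+\frac1{8F})$ times. Put $W=\lfloor(F-\frac12)\lambda\rfloor$. Any $F$ coding points account for at least $W+1$ observations, and any $F-1$ account for at most $W$.

Let $z_1<z_2<\cdots$ be the absolute values of the last coordinates of the normal observations. Their gaps exceed $n^{-3}$, except with probability $O(1/n)$. Let $n_0$ count the observations at the origin or at guard points, and put $i=(n+1)/2-n_0-W$. With $G(t)=\Pr(|Z|\le t)$ for a standard normal $Z$, define constants $t_-,t_+$ by
$$
(1-\omega)G(t_-)=\tfrac12(\tfrac12-\omega),\qquad (1-\omega)G(t_+)=\tfrac12-\omega+\tfrac32\kappa .
$$
Since $n_0/n\to\omega-\kappa$ and $0\le W\le\kappa n$, we have $t_-\le z_{i-1}<z_i\le t_+$.

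Suppose $\|\theta\|>t_+n^2$. Then a guard point lies outside the slab $\{y:|u_\theta^\tau y|\le t_+\}$. As $|u_\theta|\ge1$, this slab has probability at most
$$
(1-\omega)G(t_+)+\omega-2\kappa+o(1)=\tfrac12-\tfrac\kappa2+o(1).
$$
By (\ref{VC}), $\sigma(u_\theta)>t_+\ge z_i$. For all other $\theta$, each normal observation projects to within $n^{-4}$ of its last coordinate.

If the formula is unsatisfiable, at most $F-1$ coding points have projection of modulus at most $t_+$, because $t_+/n\le\delta$. So for $\|\theta\|\le t_+n^2$, at most $n_0+W+i-1$ observations have projection of modulus less than $z_i-n^{-4}$. Hence $\sigma(u_\theta)\ge z_i-n^{-4}$ for every $\theta$.

If the formula is satisfiable, take $\theta$ from Lemma 2. Then $F$ coding points project to $0$, and the guard points project into $[0,1/n]$. At least $n_0+(W+1)+(i-1)$ observations have projection of modulus at most $z_{i-1}+n^{-4}$. Hence $\sigma(u_\theta)<z_i-n^{-4}$.

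Comparing $1/O_n(e_p)$ with $z_i-n^{-4}$ therefore decides the formula with probability at least $2/3-o(1)$. The time is $2^{N/d+o(N)}+2^{(1-\gamma/d)N+o(N)}$. As $d\ge2$, this contradicts SETH. \hfill$\Box$

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Beier, R., V\"ocking, B., 2006. Typical properties of winners and losers in discrete optimization. SIAM J. Comput. 35, 855--881.
\item Boucheron, S., Bousquet, O., Lugosi, G., 2005. Theory of classification: a survey of some recent advances. ESAIM Probab. Stat. 9, 323--375.
\item Bremner, D., Chen, D., Iacono, J., Langerman, S., Morin, P., 2008. Output-sensitive algorithms for Tukey depth and related problems. Stat. Comput. 18, 259--266.
\item Briend, S., Lugosi, G., Oliveira, R.I., 2023. On the quality of randomized approximations of Tukey's depth. arXiv:2309.05657.
\item Chazelle, B., 1993. Cutting hyperplanes for divide-and-conquer. Discrete Comput. Geom. 9, 145--158.
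\item Clarkson, K.L., Shor, P.W., 1989. Applications of random sampling in computational geometry, II. Discrete Comput. Geom. 4, 387--421.
\item Dyckerhoff, R., Mozharovskyi, P., 2016. Exact computation of the halfspace depth. Comput. Statist. Data Anal. 98, 19--30.
\item Dyckerhoff, R., Mozharovskyi, P., Nagy, S., 2021. Approximate computation of projection depths. Comput. Statist. Data Anal. 157, 107166.
\item Erickson, J., Har-Peled, S., Mount, D.M., 2006. On the least median square problem. Discrete Comput. Geom. 36, 593--607.
\item Grill, J.-B., Valko, M., Munos, R., 2018. Optimistic optimization of a Brownian. NeurIPS 2018; arXiv:1901.04884.
\item Haussler, D., Welzl, E., 1987. $\varepsilon$-nets and simplex range queries. Discrete Comput. Geom. 2, 127--151.
\item Impagliazzo, R., Paturi, R., 2001. On the complexity of $k$-SAT. J. Comput. System Sci. 62, 367--375.
\item Leone, L., Mozharovskyi, P., Bounie, D., 2025. Massive parallelization of projection-based depths. arXiv:2506.08262.
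\item Liu, X., Zuo, Y., 2014. Computing projection depth and its associated estimators. Stat. Comput. 24, 51--63.
\item Liu, X., Zuo, Y., Wang, Z., 2011. Exactly computing bivariate projection depth contours and median. arXiv:1112.6162.
\item Matheny, M., Phillips, J.M., 2021. Approximate maximum halfspace discrepancy. ISAAC 2021.
\item Matou\v sek, J., 2002. Lectures on Discrete Geometry. Springer, New York.
\item Megiddo, N., 1984. Linear programming in linear time when the dimension is fixed. J. ACM 31, 114--127.
\item Mount, D.M., Netanyahu, N.S., Romanik, K., Silverman, R., Wu, A.Y., 2007. A practical approximation algorithm for the LMS line estimator. Comput. Statist. Data Anal. 51, 2461--2486.
\item Munteanu, A., Omlor, S., Phillips, J.M., 2026. Hardness of high-dimensional linear classification. arXiv:2603.19061.
\item Rousseeuw, P.J., Struyf, A., 1998. Computing location depth and regression depth in higher dimensions. Stat. Comput. 8, 193--203.
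\item Tukey, J.W., 1975. Mathematics and the picturing of data. Proc. International Congress of Mathematicians, Vol. 2, 523--531.
\item Williams, R., 2018. On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity. SODA 2018.
\item Zuo, Y., 2003. Projection-based depth functions and associated medians. Ann. Statist. 31, 1460--1490.
\item Zuo, Y., Lai, S., 2011. Exact computation of bivariate projection depth and the Stahel--Donoho estimator. Comput. Statist. Data Anal. 55, 1173--1179.
\end{list}

\end{document}
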